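# A Short Analysis of Query Allocation with Uncertain Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Mahdian, Nazerzadeh and Saberi that determines the performance of their query allocation algorithm against both the offline optimum and an unreliable recommendation. Their factor-revealing linear program is replaced by one inequality, which needs to be checked only at the corners of a rectangle. The proof gives both ratios for every value of the parameter, shows that they are tight, and bounds the loss due to finite bids explicitly.

## 1 Introduction

An online algorithm often has a forecast of its input and no assurance that the forecast is right. A search engine, for example, can plan how to spend its advertisers' budgets from past traffic, but a news event may make the plan useless. One would like to earn almost as much as the plan when it is good, and a fixed fraction of the optimum in any case. Mahdian, Nazerzadeh and Saberi [4] formalized this goal as follows, with $V_X$ denoting the revenue of $X$.

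**Definition 1.** An algorithm $\mathcal H$ is *$(\gamma_p,\gamma_o)$-balanced* with respect to $\mathcal P$ and $\mathcal O$ if both $V_{\mathcal H}\ge\gamma_pV_{\mathcal P}$ and $V_{\mathcal H}\ge\gamma_oV_{\mathcal O}$ hold on every instance.

Without a forecast, the best competitive ratio for query allocation with small bids is $1-1/e$. This is due to Mehta et al. [5], and Buchbinder et al. [1] gave a primal-dual proof of the guarantee. The algorithm $\mathcal Q(\alpha)$ of [4] modifies that of [5] to favor the advertiser recommended by an arbitrary algorithm $\mathcal O$. The main theorem of [4] determines its exact ratios $\gamma_{\rm OPT}$ and $\gamma_{\mathcal O}$ against the offline optimum and against $\mathcal O$. These are now called robustness and consistency.

Spaeh and Ene [6] later developed a similar algorithm for display ads and generalized assignment. Choo et al. [2] obtained a better trade-off for query allocation, and Lindermayr et al. [3] improved it for the fractional problem. Both use penalty functions that depend on the recommendations. These three papers analyze other algorithms, and the only proof we know of the full theorem about $\mathcal Q(\alpha)$ is the original one.

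Most of that proof concerns $\gamma_{\mathcal O}$. It cuts the budgets into slabs, writes a factor-revealing linear program, dualizes it, and passes to a continuous limit. The result is a piecewise function of the fraction $f$ of its budget that an advertiser spends. Minimizing this function takes several further lemmas, with separate verifications for two ranges of $\alpha$.

We instead write $f=t+u$, where $t$ is spent on recommended queries and $u$ on the others, and we hold $t$ fixed. The quantity to be bounded is then concave in $e^{\alpha u}$, so only the two extreme values of $u$ matter. One is trivial, and the other gives $\gamma_{\mathcal O}$. This observation (Lemma 4) is the new step, and it treats all $\alpha$ at once.

The remaining ingredients come from earlier work, though we prove everything we use. The per-query comparisons and the computation of $\gamma_{\rm OPT}$ follow [4, 5], with an integral in place of the slabs. Reducing a guarantee to one inequality per advertiser is standard in primal-dual analysis; see [2, Lemma 11] for its use with recommendations. Our constant $K$ is the reciprocal of the dual multiplier $y^*$ of [4], and the reciprocal of our function $k$ appears in the proof of their Lemma 15. Our instances are a finite form of their two-advertiser example for $\gamma_{\mathcal O}$, which turns out to show that $\gamma_{\rm OPT}$ is tight as well.

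Section 2 states the algorithm and the theorem, and its two subsections establish the two ratios. Appendix A contains the one derivative needed to put $\gamma_{\mathcal O}$ in closed form.

## 2 The Query Allocation Problem

Advertiser $i$ has a budget $B_i>0$ and bids $b_{ij}\in[0,\varepsilon B_i]$ for query $j$. Queries arrive online, and each is given to one advertiser, who pays the smaller of her bid and her remaining budget. An allocation therefore collects from advertiser $i$ the smaller of $B_i$ and her total bid on the queries she receives. Discarding a query is modeled by an advertiser who always bids zero. The small-bids assumption of [4, 5] is the limit $\varepsilon\to0$.

For each query, an algorithm $\mathcal O$ recommends an advertiser, and $V_{\mathcal O}$ is the revenue of following all its recommendations. Fix $\alpha\ge1$ and let
$$\Phi(x)=1-e^{\alpha(x-1)},\qquad 0\le x\le1 .$$
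This function is decreasing, with $\Phi(1)=0$ and $|\Phi'|\le\alpha$. If advertiser $i$ has spent a fraction $x$ of her budget when query $j$ arrives, her *discounted bid* is $\Phi(x)b_{ij}$.

> **Algorithm $\mathcal Q(\alpha)$.** For each query:
>
> 1. Compute the discounted bid $d_i$ of every advertiser $i$.
> 2. Let $o$ be the recommended advertiser, and let $p$ maximize $d_p$.
> 3. Give the query to $o$ if $\alpha d_o\ge d_p$, and to $p$ otherwise.

Figure 1: The algorithm of Mahdian, Nazerzadeh and Saberi.

The function $(\alpha^2+\alpha+1)e^{-\alpha}$ has derivative $(\alpha-\alpha^2)e^{-\alpha}$, so it is strictly decreasing for $\alpha\ge1$. It equals $1$ at a unique point $\alpha^*\approx1.79$ of $(1,2)$.

**Theorem 1.** *Let $\gamma_{\rm OPT}=\frac1\alpha(1-e^{-\alpha})$ and $m=1-\gamma_{\rm OPT}$. For $\alpha\ge\alpha^*$, let*
$$\gamma_{\mathcal O}=\frac{\alpha(1-e^{-\alpha})}{(\alpha-\frac1\alpha)(1-e^{-\alpha})+1}. \tag{1}$$
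*For $1\le\alpha<\alpha^*$, let*
$$\gamma_{\mathcal O}=1-\frac{m(1-f^*)}{m+\alpha(1-f^*)(1-e^{\alpha(f^*-1)})}, \tag{2}$$
*where $f^*$ is the unique solution in $[0,1]$ of $\alpha^2(1-f)^2e^{\alpha(f-1)}=m$. Then, for every $\mathcal O$ and every instance,*
$$(1+\alpha\varepsilon)\,V_{\mathcal Q(\alpha)}\ \ge\ \max\{\gamma_{\rm OPT}V_{\rm OPT},\ \gamma_{\mathcal O}V_{\mathcal O}\}.$$
*In particular, for small bids $\mathcal Q(\alpha)$ is $(\gamma_{\rm OPT},\gamma_{\mathcal O})$-balanced with respect to the offline optimum and $\mathcal O$. Neither ratio can be increased, even as $\varepsilon\to0$.*

This is Theorem 5 of [4], with the dependence on $\varepsilon$ made explicit. (Their display (5) has a sign misprint in the exponent containing $f^*$. Formula (2) is the value derived in their Lemma 15.)

Fix a run of the algorithm. Let $V$ be its revenue and $f_i$ the fraction of her budget that advertiser $i$ has spent at the end, so that $V=\sum_iB_if_i$. Let $\sigma_j$ be the discounted bid of the winner of query $j$ at the time $j$ arrives. Since $\Phi$ is decreasing and $\alpha\geq 1$, the allocation rule gives
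$$\Phi(f_i)\,b_{ij}\le\alpha\sigma_j\qquad\text{for all }i\text{ and }j, \tag{3}$$
$$\alpha\Phi(f_i)\,b_{ij}\le\sigma_j\qquad\text{if }i\text{ is recommended for }j\text{ and does not win it.} \tag{4}$$

We bound sums of the $\sigma_j$ using the increasing function
$$F(u)=\int_0^u\Phi(x)\,dx=u-\frac{\Phi(0)-\Phi(u)}{\alpha},\qquad F(1)=m. \tag{5}$$

**Lemma 2.** *Let $S$ be a set of queries, and let $u_iB_i$ be the amount that advertiser $i$ pays the algorithm for queries in $S$. Then*
$$\sum_{j\in S}\sigma_j\le\sum_iB_iF(u_i)+\alpha\varepsilon V .$$

*Proof.* Suppose query $j$ moves the spent fraction of its winner $i$ from $x$ to $x'$. We claim that
$$\sigma_j\le B_i\int_x^{x'}\bigl(\Phi(z)+\alpha\varepsilon\bigr)\,dz .$$
If the bid is paid in full, then $\sigma_j=B_i(x'-x)\Phi(x)$, and $\Phi(x)\le\Phi(z)+\alpha\varepsilon$ on $[x,x']$ because $x'-x\le\varepsilon$. Otherwise $x'=1$, and $\sigma_j=\Phi(x)b_{ij}\le\alpha(1-x)\cdot\varepsilon B_i$. The claim holds in both cases.

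Now sum over $j\in S$. The intervals $[x,x')$ belonging to advertiser $i$ are disjoint and have total length $u_i$. Since $\Phi$ is decreasing, its integral over them is at most $F(u_i)$. The error terms add up to $\alpha\varepsilon\sum_iB_iu_i\le\alpha\varepsilon V$. □

### 2.1 Computing $\gamma_{\rm OPT}$

**Lemma 3.** $(1+\alpha\varepsilon)V\ge\gamma_{\rm OPT}V_{\rm OPT}$.

*Proof.* Let $a_iB_i$ be the revenue that the optimum collects from advertiser $i$. Sum (3) over the pairs $(i,j)$ in the optimal allocation, and apply Lemma 2 to the set of all queries:
$$\sum_iB_ia_i\Phi(f_i)\le\alpha\sum_iB_iF(f_i)+\alpha^2\varepsilon V .$$
Substituting (5), and then using $a_i\le1$ and $\Phi(f_i)\le\Phi(0)$, we obtain
$$\alpha(1+\alpha\varepsilon)V\ \ge\ \sum_iB_i\bigl(a_i\Phi(f_i)+\Phi(0)-\Phi(f_i)\bigr)\ \ge\ \Phi(0)\sum_iB_ia_i .$$
The right side is $\alpha\gamma_{\rm OPT}V_{\rm OPT}$. □

**Tight Example.** We describe a family of instances that will serve for both ratios. Its parameters are $f\in[0,1)$, a budget $B_2>0$, and a large integer $n$. There are two advertisers, with budgets $B_1=m/(1-f)$ and $B_2$. Queries arrive in three phases of $n$ queries each. For $1\le\ell\le n$, the bids on the $\ell$-th query of each phase are as follows.

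| | Phase 1 | Phase 2 | Phase 3 |
|---|---|---|---|
| Advertiser 1 | $fB_1/n$ | $\Phi(\ell/n)/n$ | $0$ |
| Advertiser 2 | $0$ | $B_2/n$ | $B_2/n$ |

Thus $\varepsilon=O(1/n)$. Let $X$ be the allocation that gives phases 1 and 2 to advertiser 1 and phase 3 to advertiser 2. The sum $\frac1n\sum_\ell\Phi(\ell/n)$ tends to $m=(1-f)B_1$ from below. Hence $X$ respects the budgets, and both $V_X$ and $V_{\rm OPT}$ tend to $B_1+B_2$.

In phase 1, $\mathcal O$ will recommend advertiser 1, and the algorithm follows. In phase 2, as long as advertiser 2 has won all earlier queries of that phase, the discounted bids are
$$d_1=\frac{\Phi(f)}{n}\,\Phi\Bigl(\frac\ell n\Bigr),\qquad d_2=\frac{B_2}{n}\,\Phi\Bigl(\frac{\ell-1}n\Bigr). \tag{6}$$
If she wins the whole phase, her budget is exhausted and phase 3 earns nothing. In that case
$$V=fB_1+B_2=B_1+B_2-m. \tag{7}$$

Now take $f=0$ and $B_2=\Phi(0)/\alpha$, so that $B_1+B_2=1$. Let $\mathcal O$ recommend advertiser 2 in phase 2 and advertiser 1 otherwise. By (6), $\alpha d_2>d_1$, so advertiser 2 wins all of phase 2. By (7), $V/V_{\rm OPT}\to1-m=\gamma_{\rm OPT}$.

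### 2.2 Computing $\gamma_{\mathcal O}$

Define
$$k(f)=\alpha\Phi(f)+\frac m{1-f},\qquad K=\min_{0\le f<1}k(f).$$
The minimum exists because $k(f)\to\infty$ as $f\to1$. We will show that the ratio against $\mathcal O$ is exactly $1-m/K$.

First note that $K\ge1>m$. Indeed, $\Phi(x)\ge1-e^{x-1}$, and integrating gives $m\ge1/e$. With $s=1-f$, it follows that $k(f)\ge1-e^{-s}+\frac1{es}\ge1$, because $e^s\ge es$.

**Lemma 4.** *For $0\le t\le a\le1$ and $0\le u\le1-t$,*
$$K(t+u)+\alpha(a-t)\Phi(t+u)-F(u)\ \ge\ (K-m)\,a .$$

*Proof.* Let $D$ be the left side minus the right side. For fixed $t$ and $a$, equation (5) shows that
$$D=c_0+(K-1)u+c_1e^{\alpha u},$$
where $c_0$ and $c_1$ do not depend on $u$. In the variable $z=e^{\alpha u}$, this is $c_0+\frac{K-1}{\alpha}\ln z+c_1z$, which is concave since $K\ge1$. It therefore suffices to check the two extreme values of $u$.

If $u=1-t$, then $D=K-F(u)-(K-m)a\ge(K-m)(1-a)\ge0$.

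If $u=0$, then $D$ is affine in $a$, so it suffices to check $a=t$ and $a=1$. At $a=t$ we have $D=mt\ge0$. At $a=1>t$ we have $D=(1-t)(k(t)-K)\ge0$. □

**Lemma 5.** $(1+\alpha\varepsilon)V\ge(1-m/K)\,V_{\mathcal O}$.

*Proof.* Let $S$ be the set of queries not won by the recommended advertiser. Suppose advertiser $i$ pays the algorithm $u_iB_i$ for queries in $S$ and $t_iB_i$ for the others, so that $f_i=t_i+u_i$. Let $a_iB_i$ be the revenue that $\mathcal O$ collects from her. Every query counted in $t_i$ is also given to her by $\mathcal O$, so $t_i\le a_i\le1$.

If $f_i<1$, she has paid all her winning bids in full. Her bids on the queries that were recommended to her but won by others then total at least $(a_i-t_i)B_i$. If $f_i=1$, then $\Phi(f_i)=0$. So summing (4) over $S$ and applying Lemma 2 gives
$$\sum_iB_i\,\alpha(a_i-t_i)\Phi(f_i)\ \le\ \sum_{j\in S}\sigma_j\ \le\ \sum_iB_iF(u_i)+\alpha\varepsilon V. \tag{8}$$
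Apply Lemma 4 to each $(t_i,a_i,u_i)$, multiply by $B_i$, and add. By (8),
$$(K-m)V_{\mathcal O}\ \le\ KV+\sum_iB_i\bigl(\alpha(a_i-t_i)\Phi(f_i)-F(u_i)\bigr)\ \le\ (K+\alpha\varepsilon)V .$$
Dividing by $K\ge1$ proves the lemma. □

The next lemma only rewrites this constant. It is proved in Appendix A by differentiating $k$.

**Lemma 6.** *The number $\gamma_{\mathcal O}$ in Theorem 1 is well defined and equals $1-m/K$.*

*Proof of Theorem 1.* The two guarantees follow from Lemmas 3, 5 and 6. The example in Section 2.1 shows that $\gamma_{\rm OPT}$ is tight, and the one below does the same for $\gamma_{\mathcal O}$. □

**Tight Example.** In the family of Section 2.1, let $f$ minimize $k$ and take $B_2=\alpha\Phi(f)$. Then $B_1+B_2=k(f)=K$. Let $\mathcal O$ recommend the allocation $X$. By (6), $\alpha d_1<d_2$, so the algorithm rejects every recommendation in phase 2 and advertiser 2 wins the whole phase. By (7), $V=K-m$, while $V_{\mathcal O}\to K$. Hence $V/V_{\mathcal O}\to1-m/K=\gamma_{\mathcal O}$.

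## 3 Conclusion

The two ratios of $\mathcal Q(\alpha)$ are $1-m$ and $1-m/K$. Each follows by adding up one inequality per advertiser, and each is tight already with two advertisers. The examples also explain the constants: $m$ is the revenue lost by exhausting one budget too early, out of a total budget of $1$ in the first case and $K$ in the second. The threshold $\alpha^*$ plays no role in the analysis of the algorithm. It only marks where the minimum of $k$ moves to the endpoint $f=0$.

## References

[1] N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In *ESA*, 2007.

[2] D. Choo, B. Jin, and Y. Shin. Learning-augmented online bipartite fractional matching. arXiv:2505.19252, 2025.

[3] A. Lindermayr, N. Megow, and L. Paul. Consistency–robustness tradeoffs for online bipartite allocation with multiple stages. arXiv:2609.15837, 2026.

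[4] M. Mahdian, H. Nazerzadeh, and A. Saberi. Online optimization with uncertain information. *ACM Transactions on Algorithms*, 8(1), 2012. Preliminary version in *EC*, 2007. Statement and equation numbers refer to the manuscript of December 28, 2009.

[5] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. AdWords and generalized online matching. *Journal of the ACM*, 54(5), 2007.

[6] F. Spaeh and A. Ene. Online ad allocation with predictions. In *NeurIPS*, 2023. arXiv:2302.01827.

## A Proof of Lemma 6

Formula (1) is $1-m/k(0)$, and formula (2) is $1-m/k(f^*)$. So we only need to locate the minimum of $k$. With $s=\alpha(1-f)$,
$$(1-f)^2k'(f)=m-s^2e^{-s}. \tag{9}$$
The function $s^2e^{-s}$ increases strictly on $[0,2]$, and its maximum over $s\ge0$ is $4e^{-2}$.

Suppose $\alpha\ge2$. Since $m=\int_0^1\Phi$ increases with $\alpha$, and $e^2>7$, we have $m\ge\frac12(1+e^{-2})>4e^{-2}$. Thus $k$ is increasing and $K=k(0)$.

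Suppose $1\le\alpha<2$. As $f$ goes from $0$ to $1$, the right side of (9) increases strictly from
$$m-\alpha^2e^{-\alpha}=\frac{\alpha-1}{\alpha}\Bigl(1-(\alpha^2+\alpha+1)e^{-\alpha}\Bigr)$$
to $m>0$. If $\alpha\ge\alpha^*$, the starting value is nonnegative, so again $K=k(0)$. If $\alpha<\alpha^*$, the starting value is nonpositive. The right side of (9) then has a unique zero, which lies in $[0,1)$ and minimizes $k$. This zero is $f^*$ by definition, so $K=k(f^*)$. □
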